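# EXACT AVERAGING OF NATURAL POLICY GRADIENTS FROM ROLLOUTS REQUIRES POWER-LAW BATCH SIZES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Poissonized Determinantal Averaging (PDA) gives each worker a Poisson number of independent samples and recovers the population damped Natural Policy Gradient (NPG) as workers are added. In practice, a worker's samples are consecutive transitions from a few parallel environments. We ask what must replace the Poisson law for such data, if the local direction and its weight may be redesigned freely. With $d$ parameters and $r<d$ stationary environments per worker, the answer is a power law with critical exponent $r+1$. For a nondegenerate policy on a continuous state space, every exact finite-variance rule with a data-independent batch size $K$ has $\mathbb E K^{r+1}=\infty$, even when the dynamics are arbitrarily close to independent sampling. For regularly varying tails, such a rule exists if and only if $\sum_j 2^{-j(r+1)}/\mathbb P(K\ge2^j)<\infty$. Neither thinning nor adaptive stopping changes the exponent, whereas for $r\ge d$ one step per environment suffices. The rule attaining the threshold is unbiased for any number of workers and matches the variance of pooled NPG to leading order.

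## 1 INTRODUCTION

Natural Policy Gradients (Kakade, 2001) update a policy along $p=(F+\lambda I)^{-1}g$, where $F$ is the Fisher matrix and $g$ the policy gradient. Distributing this computation is difficult because $p$ is nonlinear in $(F,g)$, so local estimates carry a bias that averaging does not remove. PDA (Anonymous, 2026) draws a Poisson batch size and weights each local direction by a determinant. The resulting average is *exact*: at a fixed expected batch size, it converges to $p$ as the number of workers grows.

This guarantee assumes independent samples. The implementation of PDA instead collects its Poisson batches from eight running environments per worker, a departure that its authors note. One might expect that a modified weight, or wider gaps between the retained transitions, would restore exactness when the environments mix quickly. We therefore ask: **which batch-size laws permit exact averaging when the samples come from rollouts?**

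We show that no such modification works with a Poisson batch. The admissible laws have polynomial tails, and the critical exponent depends on the number of environments but not on the mixing rate. With eight environments and more than eight parameters, the batch size can have every moment below the ninth finite, but not the ninth.

Our contributions are the following:

- We introduce Polarized Multilevel Averaging (PMA), an exactly unbiased rule whose batch size can have any tail exponent below $r+1$. It needs no knowledge of the dynamics or the mixing time.
- We prove a matching lower bound for every rule that averages local directions with scalar weights. It covers signed weights, thinning and adaptive stopping.
- For regularly varying batch sizes, we obtain a necessary and sufficient series test. It applies to messages with bounded moments of any order $q>1$.

## 2 Related Work

**Determinantal averaging.** Dereziński & Mahoney (2019) introduced determinant weights for distributed Newton steps. Dereziński et al. (2020) proved the Poisson determinant identity, and PDA applies it to a Fisher matrix and gradient computed from shared samples. All three rely on independent sampling.

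**Randomized debiasing.** McLeish (2011) and Rhee & Glynn (2015) remove bias by randomly truncating a telescoping sum. The latter optimize the truncation law within their family of estimators, whereas our lower bound concerns all rules. For functions of an i.i.d. mean, Blanchet et al. (2019) use antithetic differences and sample sizes with tail exponent below two. PMA uses their differences when $r=1$. Chopin et al. (2024) obtain geometric tails by truncating a Taylor series, given i.i.d. inputs. We show that light tails are unattainable from a fixed number $r<d$ of rollouts. Our local estimator is related to the Taylor corrections of Koltchinskii & Li (2023), and its algebra is that of polar forms (de Boor & Fix, 1973; Ramshaw, 1989).

**Markovian data.** Exact estimators based on couplings (Glynn & Rhee, 2014; Jacob et al., 2020) require control of the transition mechanism. Dorfman & Levy (2022) use only an observed trajectory, and reduce the bias of a gradient without eliminating it. Our workers also only observe trajectories. These are already stationary, so the difficulty comes entirely from nonlinearity.

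**Limits of unbiased estimation.** Halmos (1946) related the polynomial degree of a functional to the number of independent samples needed to estimate it. Our proof combines this idea with higher likelihood derivatives (Bhattacharyya, 1946), in the spirit of the nonexistence results of Liu & Brown (1993). The hard instances use the independence polynomial familiar from Shearer (1985). We know of no earlier result relating the batch-size tail to the number of parallel trajectories.

## 3 Preliminaries

**Notations.** Fix a policy $\pi$ on a standard Borel state space $\mathcal S$, and write $x=(s,a)$. The score $h(x)\in\mathbb R^d$ and the advantage $y(x)$ are bounded and are observed with each sample. For the stationary state–action law $\nu$ and damping $\lambda>0$, let
$$F=\int hh^\top d\nu,\qquad g=\int hy\,d\nu,\qquad G=(F+\lambda I)^{-1},\qquad p=Gg .$$
Constants $C$ may change between lines. They never depend on a rollout length or on the number of workers.

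**Averaging rules.** A worker observes $r\ge1$ independent stationary rollouts $(X_{e,t})_{t\ge1}$, $e=1,\dots,r$, of an unknown Markov chain, and has a private random seed. At an almost surely finite stopping time $K$, it sends a message $V=(U,W)\in\mathbb R^d\times\mathbb R$ computed from what it has observed. The server combines $N$ independent messages as
$$\widehat p_N=\frac{\sum_{i=1}^N U_i}{\sum_{i=1}^N W_i}.$$
In PDA, $W$ is the local determinant and $U/W$ is the local direction. If the rollouts have unequal lengths, $K$ is the longest. A rule is *oblivious* if $K$ depends only on the seed.

For $q>1$, a rule is **$q$-exact** on a class of chains if $\mathbb E\|V\|^q$ is bounded over the class and, for every chain in it,
$$\mathbb EW\ne0,\qquad \mathbb EU=p\,\mathbb EW. \tag{1}$$
Given $\mathbb EW\neq0$, the equality is equivalent to $\widehat p_N\to p$ almost surely. Define
$$k=r+1,\qquad q^*=\frac q{q-1},\qquad \kappa=\frac{kq^*}{2}.$$
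The finite-variance case is $q=2$, where $\kappa=r+1$.

**Classes of dynamics.** Our upper bounds hold on any *uniformly mixing class*, meaning that $\sup_x\|P^t(x,\cdot)-\nu\|_{\rm TV}\le C_0\varrho^t$ with common constants $C_0$ and $\varrho<1$.

Our lower bounds use a much smaller class. Fix an atomless probability measure $\sigma$ on $\mathcal S$ and $\varepsilon\in(0,1)$. The class $\mathcal N_\varepsilon$ consists of chains whose state transitions ignore the action and have a density in $[1-\varepsilon,1+\varepsilon]$ with respect to $\sigma$. It is uniformly mixing with $\varrho=\varepsilon$. Taking $y$ as the reward makes $y$ the true advantage for every chain in this class. The rule may know $\sigma,\varepsilon,\pi,h$ and $y$.

## 4 Polarized Multilevel Averaging

We first combine one block of transitions from each environment. Let $\vartheta_e=(F_e,g_e)$ be the average of $(hh^\top,hy)$ over the block from environment $e$. Let $(\bar F,\bar g)$ be the mean of these $r$ pairs, and set
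$$\bar G=(\bar F+\lambda I)^{-1},\quad \bar p=\bar G\bar g,\quad \Delta_e=F_e-\bar F,\quad \delta_e=g_e-\bar g .$$
With $(r)_j=r(r-1)\cdots(r-j+1)$, define
$$\Theta(\vartheta_1,\dots,\vartheta_r)=\bar p+\sum_{j=2}^r\frac{(-1)^{j-1}}{(r)_j}\sum_{e_1,\dots,e_j\ \rm distinct}\bar G\Delta_{e_1}\cdots\bar G\Delta_{e_{j-1}}\bar G(\delta_{e_j}-\Delta_{e_j}\bar p). \tag{2}$$
The corrections make $\Theta$ affine in each argument, up to an error of order $r+1$.

Let $Y_n$ be (2) evaluated on the first $n$ steps of every rollout. Write $\vartheta_e^0$ and $\vartheta_e^1$ for the averages over steps $1,\dots,n$ and $n+1,\dots,2n$. The difference
$$Z_n=Y_{2n}-2^{-r}\sum_{\iota\in\{0,1\}^r}\Theta(\vartheta_1^{\iota_1},\dots,\vartheta_r^{\iota_r}) \tag{3}$$
cancels every function that is affine in each argument.

Finally, choose an integer base length $B\ge1$ and draw $K$ independently of the data. With $P_j=\mathbb P(K\ge2^jB)>0$, the worker sends
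$$U=\frac{\mathbf 1\{K\ge B\}}{P_0}Y_B+\sum_{j\ge1}\frac{\mathbf 1\{K\ge2^jB\}}{P_j}Z_{2^{j-1}B},\qquad W=1. \tag{4}$$
All products with $\bar G$ can be computed in sample space by the Woodbury identity. For fixed $r$, this takes $\mathcal O(dK^2+K^3)$ operations.

## 5 Theoretical Analysis of Exact Averaging from Rollouts

We begin with the batch-size laws for which PMA succeeds.

**Theorem 5.1** (Power laws suffice)**.** *Suppose that*
$$\sum_{j\ge0}\big[2^{j\kappa}\,\mathbb P(K\ge2^j)\big]^{1-q}<\infty. \tag{5}$$
*Then PMA with $B=1$ is $q$-exact on every uniformly mixing class.*

The proof is in Appendix A.2. The long rollouts can be made rare enough to leave the leading cost and variance unchanged. Let $\phi(x)=Gh(x)(y(x)-h(x)^\top p)$ and $\Sigma=\sum_{t\in\mathbb Z}\operatorname{Cov}(\phi(X_0),\phi(X_t))$.

**Proposition 5.2** (Matching the pooled variance)**.** *Fix $1<\alpha<r+1$. Let $K\in\{B,2B,4B,\dots\}$ with $P_j=B^{-r/2}2^{-\alpha j}$ for $j\ge1$. Then $\mathbb EK^b=B^b(1+\mathcal O(B^{-r/2}))$ for $0<b<\alpha$. On any uniformly mixing class, PMA satisfies, uniformly in $N\ge1$,*
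$$\mathbb E\widehat p_N=p,\qquad \operatorname{Cov}(\widehat p_N)=\frac{\Sigma+\mathcal O(B^{-1/2})}{NrB}.$$
*The mean squared error matrix of pooled NPG on $Nr$ rollouts of length $B$ has the same expansion.*

See Appendix A.3. When $r\ge3$, taking $\alpha>3$ also keeps the expected Woodbury cost at $\mathcal O(dB^2+B^3)$.

For the converse, the target must be sufficiently nonlinear. Let $c:\mathcal S\to\{-1,1\}$ satisfy $\int c\,d\sigma=0$. Write $\nu_m$ and $p(m)$ for the state–action law and NPG direction under the state distribution $(1+mc)\sigma$.

**Assumption 5.3** (Nondegeneracy)**.** *For some such $c$, the vectors $p'(0),\dots,p^{(r+1)}(0)$ are linearly independent.*

This requires $r<d$, and it can hold for every $r<d$. For example, take actions $a\in\{-1,1\}^d$ and the policy $\pi_\theta(a\mid s)\propto\exp(\sum_j\theta_j\xi_j(s)a_j)$ at $\theta=0$, where $\xi_j=\sqrt{1+cj/(d+1)}$. With $y=\sum_ja_j/\xi_j$, we get $p_j(m)=(1+\lambda+mj/(d+1))^{-1}$. The first $d$ derivatives form a nonsingular scaled Vandermonde matrix.

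**Theorem 5.4** (Power laws are necessary)**.** *Under Assumption 5.3, let a rule be $q$-exact on $\mathcal N_\varepsilon$.*

*(a) For every $b>\kappa$, $\ \sup_{\mathcal N_\varepsilon}\mathbb EK^b=\infty$.*

*(b) If the rule is oblivious, then for every $\beta>\kappa/2$,*
$$\sum_{j\ge1}\Big(2^{j\kappa}\,\mathbb E\big[(K/2^j)^\beta;\,K>2^j\big]\Big)^{1-q}<\infty, \tag{6}$$
*where $\infty^{1-q}=0$. In particular, $\mathbb EK^\kappa=\infty$.*

*(c) If the message uses only the samples indexed by a finite set $\mathcal I\subset[r]\times\mathbb N$ chosen from the seed, then $\mathbb E|\mathcal I|^\kappa=\infty$.*

The proof is in Appendices B and C. Its idea is that a rapidly mixing chain can imitate, over any finite window, a law that is affine in a perturbation parameter. Messages computed from $r$ such windows have means of degree at most $r$ in that parameter, which is too low to reproduce $p(m)$. The missing derivative of order $r+1$ must come from rollouts longer than the window, whatever its length.

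Part (c) places no restriction on the gaps between samples, so thinning does not help. Parts (a) and (b), together with Theorem 5.1, identify the threshold.

**Corollary 5.5** (Exact criterion)**.** *Under Assumption 5.3, let $t\mapsto\mathbb P(K>t)$ be regularly varying. An oblivious rule with this law that is $q$-exact on $\mathcal N_\varepsilon$ exists if and only if (5) holds.*

For example, if $\mathbb P(K>t)\sim t^{-(r+1)}(\log t)^u$, a finite-variance exact rule exists precisely when $u>1$.

**Corollary 5.6** (Poissonization cannot be repaired)**.** *Under Assumption 5.3, no rule using a Poisson number of samples, selected independently of the data, is $q$-exact on $\mathcal N_\varepsilon$ for any $q>1$. In particular, PDA converges to a direction other than $p$ for some chain in $\mathcal N_\varepsilon$.*

Both corollaries are proved in Appendix C.3. The restriction $r<d$ is also sharp.

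**Proposition 5.7** (Enough environments)**.** *If $r\ge d$, a rule with $K=1$ and bounded messages satisfies (1) for every stationary chain.*

See Appendix A.4.

## 6 Limitations and Conclusion

**Limitations.** The results concern exact convergence and do not exclude a small bias with bounded batches. Workers cannot reset or clone environments, since this would supply additional rollouts. The lower bound uses a continuous state space and assumes no smoothness of the transition density. For adaptive stopping we determine the exponent but not the endpoint $b=\kappa$. PMA evaluates (2) a total of $2^r+1$ times per level, and its constants depend on the damping, score bounds and mixing rate. We have not tested it in training.

**Conclusion.** For independent samples, a Poisson batch size makes determinant-weighted averaging exact. For $r<d$ rollouts, exact finite-variance averaging requires a power law with critical exponent $r+1$, regardless of the weights. PMA attains this threshold and can match the pooled variance to leading order.

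## A Exact rules

### A.1 Moment estimates used in the proofs

**Lemma A.1.** *On a uniformly mixing class, for every $1\le\tau<\infty$,*
$$\mathbb EZ_n=\mathbb EY_{2n}-\mathbb EY_n,\qquad \|\mathbb EY_n-p\|+\|Z_n\|_{L^\tau}\le C_\tau n^{-k/2}.$$

*Proof.* By stationarity and independence of the rollouts, each of the $2^r$ evaluations in (3) has the law of $Y_n$. This gives the equality.

Put $\vartheta=(F,g)$. Every block average of length $n$ satisfies
$$\|\vartheta_e-\vartheta\|_{L^\tau}\le C_\tau n^{-1/2}. \tag{7}$$
Indeed, for bounded centered $f$, the function $\hat f=\sum_{t\ge0}P^tf$ is bounded and solves $f=\hat f-P\hat f$. Thus $\sum_{t\le n}f(X_t)$ is a martingale with bounded increments plus a bounded term, and Azuma's inequality applies.

For a smooth function $f$ and a center $\omega$, define
$$\Theta_\omega[f]=\sum_{j=0}^r\frac1{j!\,(r)_j}\sum_{e_1,\dots,e_j\ \rm distinct}\nabla^jf(\omega)[\vartheta_{e_1}-\omega,\dots,\vartheta_{e_j}-\omega].$$
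Regard $p$ as a function of $(F,g)$. For $j\geq 1$, its Taylor term of degree $j$ at $\bar\vartheta=(\bar F,\bar g)$ is $(-\bar G\Delta)^{j-1}\bar G(\delta-\Delta\bar p)$. Hence (2) equals $\Theta_{\bar\vartheta}[p]$, whose $j=1$ term vanishes.

If $f$ is a polynomial of degree at most $r$, then $\Theta_\omega[f]$ is symmetric, affine in each argument, and equal to $f$ on the diagonal. By polarization these properties determine it uniquely, so it does not depend on $\omega$.

Apply this to the Taylor polynomial $p_r$ of degree $r$ of $p$ at $\vartheta$. Then $\Theta_{\bar\vartheta}[p_r]=\Theta_\vartheta[p_r]$ is affine in each argument. It has expectation $p$ and cancels exactly in (3).

All block averages lie in a compact convex set on which $F+\lambda I\succeq\lambda I$. There $\|\nabla^j(p-p_r)(\omega)\|\le C\|\omega-\vartheta\|^{k-j}$ for $j\le r$. Consequently,
$$\|\Theta_{\bar\vartheta}[p-p_r]\|\le C\max_e\|\vartheta_e-\vartheta\|^k,$$
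and (7) completes the proof. □

### A.2 Proof of Theorem 5.1

By Lemma A.1, the expectations in (4) are absolutely summable and telescope to $p$.

Let $a_j=2^{-jk/2}$, $S_j=\sum_{i=0}^ja_i/P_i$ and $S_{-1}=0$. Conditioning on $K$ and applying Minkowski's inequality gives
$$\mathbb E\|U\|^q\le C\sum_jP_j(S_j^q-S_{j-1}^q)\le Cq\sum_ja_jS_j^{q-1}.$$
With $t_i=(2^{i\kappa}P_i)^{-1}$, we have
$$a_j^{1/(q-1)}S_j=\sum_{i\le j}a_{j-i}^{1/(q-1)}t_i.$$
Convolution with a decaying geometric sequence preserves $\ell^{q-1}$. This follows from Young's inequality for $q\ge2$ and from subadditivity for $q<2$. Condition (5) says that $(t_i)\in\ell^{q-1}$. □

### A.3 Proof of Proposition 5.2

The moments of $K$ follow by summing a geometric series, and unbiasedness follows as above. By (2) and (7),
$$Y_B-p=\frac1{rB}\sum_{e\le r,\ t\le B}\big(\phi(X_{e,t})-\mathbb E\phi\big)+\mathcal O_{L^2}(B^{-1}).$$
Geometric mixing therefore gives $\mathbb E(Y_B-p)(Y_B-p)^\top=\Sigma/(rB)+\mathcal O(B^{-3/2})$. Since $\alpha<k$,
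$$\|U-Y_B\|_{L^2}\le\sum_{j\ge1}P_j^{-1/2}\|Z_{2^{j-1}B}\|_{L^2}\le CB^{-1/2-r/4}\le CB^{-3/4}.$$
As $K$ is independent of the data, the cross term is
$$\sum_{j\ge1}\mathbb E\big[(Y_B-p)Z_{2^{j-1}B}^\top\big]=\mathcal O(B^{-3/2}).$$
Thus $\operatorname{Cov}(U)=\Sigma/(rB)+\mathcal O(B^{-3/2})$, and averaging divides this by $N$. The pooled estimator has the same linear term over $Nr$ rollouts, with remainder $\mathcal O_{L^2}((NB)^{-1})$. □

### A.4 Proof of Proposition 5.7

For $j\le d$, take row $j$ of the augmented matrix $[hh^\top+\lambda I\mid hy]$ evaluated at $X_{j,1}$. These independent rows form a matrix $[\widetilde A\mid\widetilde g]$ with mean $[F+\lambda I\mid g]$. Send $W=\det\widetilde A$ and $U=\operatorname{adj}(\widetilde A)\widetilde g$. By Cramer's rule both are linear in each row. Hence $\mathbb EW=\det(F+\lambda I)$ and $\mathbb EU=p\,\mathbb EW$. □

## B Nearly independent hard instances

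Throughout Appendices B and C, fix a rule that is $q$-exact on $\mathcal N_\varepsilon$. Let $M_q$ bound $\mathbb E\|V\|^q$, and put $\bar P(n)=\sup_{\mathcal N_\varepsilon}\mathbb P(K>n)$. We assume $\bar P(n)\to0$. This is automatic in Theorem 5.4(b) and (c), and if it fails then (a) already holds. Choose $0<m_0\le\varepsilon/2$ such that $p'(m),\dots,p^{(k)}(m)$ are independent for $|m|\le m_0$.

Fix an integer $L\ge2$. Call $J\subset[n]$ *separated* if its distinct elements differ by at least $L$. For signs $c_1,\dots,c_n$, define
$$Q_{m,z}(c_1,\dots,c_n)=2^{-n}\sum_{J\ \rm separated}\ \prod_{t\in J}zc_t\prod_{t\notin J}\big(1+(m-z)c_t\big). \tag{8}$$
Given the signs, draw the samples independently from $\nu_0(\,\cdot\mid c=c_t)$. Write $\mathbb E_{m,z}$ for expectation over $r$ independent copies and the seed. At $z=0$, the samples are i.i.d. from $\nu_m$.

### B.1 Realization by Markov chains

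**Lemma B.1.** *For $|m|\le m_0$ and sufficiently small $|z|$, depending on $L$ and $m$, (8) defines a probability law. Moreover,*
$$\mathbb P_{m,z}(K>n)\le\bar P(n),\qquad \mathbb E_{m,z}\|V\|^q\le M_q,\qquad \mathbb E_{m,z}U=p(m)\,\mathbb E_{m,z}W .$$

*Proof.* We represent (8) by a chain with hidden labels and then embed the labels in $\mathcal S$.

*Hidden labels.* Let $\mathbf e_0,\dots,\mathbf e_{L-1}$ be the standard basis of $\mathbb R^L$, and set
$$T_0=\mathbf e_0\mathbf e_0^\top+\sum_{j=1}^{L-1}\mathbf e_j\mathbf e_{j-1}^\top,\qquad T(c)=(1+(m-z)c)T_0+zc\,\mathbf e_0\mathbf e_{L-1}^\top .$$
The index counts down the waiting time before another element of $J$ is allowed. Thus (8) equals $2^{-n}\mathbf e_0^\top T(c_1)\cdots T(c_n)\mathbf 1$.

Write $T_0=\mathbf 1\mathbf e_0^\top+N_0$. Then $N_0\mathbf 1=0$ and $\mathbf e_0^\top N_0=0$, and $N_0$ is nilpotent because $T_0^{L-1}=\mathbf 1\mathbf e_0^\top$. A nilpotent map has conjugates arbitrarily close to zero. We can therefore choose an invertible $R$ that fixes $\mathbf 1$, maps $\mathbf e_0^\perp$ onto $\mathbf 1^\perp$, and makes $RN_0R^{-1}$ as small as desired. Necessarily $\mathbf e_0^\top R^{-1}=\mathbf 1^\top/L$.

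Put $M(c)=L\,RT(c)R^{-1}$. At $z=0$,
$$M(c)=(1+mc)\big(\mathbf 1\mathbf 1^\top+L\,RN_0R^{-1}\big).$$
For a suitable $R$, all its entries lie in $(1-\varepsilon,1+\varepsilon)$. This remains true for small $|z|$.

Since $(T(1)+T(-1))/2=T_0$, moving from $(c,\ell)$ to $(c',\ell')$ with probability $M(c')_{\ell\ell'}/(2L)$ defines a Markov chain. Its label transition matrix $RT_0R^{-1}$ is doubly stochastic. In stationarity the label is therefore uniform, and the signs have law (8). Each sign has marginal law $(1+mc)/2$.

*Embedding.* Split each of the sets $\{c=\pm1\}$ into $H$ cells of equal $\sigma$-mass, and each cell into $L$ pieces of equal mass. Label the pieces of each cell by an independent uniformly random permutation of $0,\dots,L-1$. For each resulting labeling $\ell(\cdot)$, the kernel
$$P_\ell(s,ds')=M(c(s'))_{\ell(s)\ell(s')}\,\sigma(ds')$$
belongs to $\mathcal N_\varepsilon$. Its stationary rollouts can be generated by first drawing the signs and labels. At each step one then draws a uniform cell of the required sign, a state from the piece with the required label, and an action.

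Now average over the labeling. When the visited cells are distinct, the selected pieces are independent and uniform, whatever the label sequence. The first $n$ steps of the $r$ rollouts are therefore within total variation distance $(rn)^2/H$ of their law under $\mathbb P_{m,z}$.

Apply the same argument to one step of two rollouts. It shows that stationary expectations of any bounded function under $P_\ell$ converge in mean square to the expectation under $\nu_m$, as $H\to\infty$. Hence the uniformly bounded targets $p_\ell$ converge in mean to $p(m)$.

The tail bound passes to the limit directly, and the moment bound follows by truncation and monotone convergence. Restricting to $\{K\le n,\ \|V\|\le A\}$ changes $\mathbb EV$ by at most
$$M_q^{1/q}\big(\bar P(n)+M_qA^{-q}\big)^{1/q^*}$$
under any of these laws. The averaged expectations of $V$ therefore converge to $\mathbb E_{m,z}V$. Finally, (1) gives
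$$\mathbb E_{P_\ell}[U-p(m)W]=(p_\ell-p(m))\,\mathbb E_{P_\ell}W,$$
whose average tends to zero. □

### B.2 Likelihood coefficients

Write $\sum_jz^j\Lambda_{n,j}$ for the likelihood ratio of $\mathbb P_{m,z}$ to $\mathbb P_{m,0}$ on the first $n$ steps.

**Lemma B.2.** *For $1\le\tau<\infty$ there is $C_\tau\ge1$, depending only on $\tau$ and $r$, such that for $|m|\le m_0$, $n\ge L$ and $j\ge0$,*
$$\|\Lambda_{n,j}\|_{L^\tau(\mathbb P_{m,0})}\le\big(C_\tau(nL)^{1/4}\big)^j .$$
*For the likelihood ratio on a nonempty finite index set $\mathcal I$, the corresponding bound is $(C_\tau|\mathcal I|^{1/2})^j$.*

*Proof.* Under $\mathbb P_{m,0}$, the variables $u_{e,t}=c_{e,t}/(1+mc_{e,t})$ are independent and centered, with variance $(1-m^2)^{-1}\le4/3$. Join two points of $[r]\times[n]$ if they belong to the same rollout and their times differ by less than $L$. Expanding (8) gives
$$\Lambda_{n,j}=(-1)^j\sum_{|I|=j}\mu(I)\prod_{v\in I}u_v,\qquad \mu(I)=\sum_{J\subset I\ \text{with no edge}}(-1)^{|J|}.$$
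Clearly $|\mu(I)|\le2^j$. If $I$ has an isolated vertex, adding or removing that vertex pairs off the terms, so $\mu(I)=0$.

The remaining sets have at most $j/2$ components. List such a set in lexicographic order and mark the first element of each component. There are at most $2^j$ patterns of marks. Each marked element has at most $rn$ possible positions, and every other element has fewer than $L$. Since $rn\ge L$, there are at most $2^j(rnL)^{j/2}$ such sets. Orthogonality now proves the bound for $\tau\le2$.

For $\tau>2$ we use hypercontractivity (O'Donnell, 2014, Chapter 10): a polynomial $f$ of degree $j$ in independent signs, each taking both values with probability at least $1/4$, satisfies $\|f\|_\tau\le(2\sqrt{\tau-1})^j\|f\|_2$.

Restricting the likelihood to $\mathcal I$ keeps exactly the terms with $I\subset\mathcal I$. There are at most $|\mathcal I|^j$ of these. □

## C Necessary conditions on the batch size

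### C.1 Long rollouts must contribute at every scale

Partition $\{K>L\}$ into countably many events $E_i$. Each $E_i$ is required to be contained in some $\{K\le n_i\}$ and determined by the seed and the first $n_i$ steps. Define
$$f_i(m,z)=\mathbb E_{m,z}[V;E_i]=\sum_jf_{i,j}(m)z^j,\qquad v_i(m,z)=\mathbb E_{m,z}[\|V\|^q;E_i]^{1/q}.$$
By (8), $f_i$ is a polynomial in $(m,z)$. By Lemma B.1, $\sum_iv_i(m,z)^q\le M_q$.

**Lemma C.1.** *Suppose $\omega_i\ge0$ and $\rho_i\ge1$ satisfy $\sum_i(\omega_i\rho_i^k)^{q^*}<\infty$. Suppose also that, for $|m|\le m_0$, $j\ge0$ and $z$ as in Lemma B.1,*
$$\|f_{i,j}(m)\|\le v_i(m,0)\,\omega_i\rho_i^j,\qquad \|f_i(m,z)\|\le v_i(m,z)\,\omega_i. \tag{9}$$
*Then, with constants independent of $L$ and of the partition,*
$$1\le C\sum_i\omega_i\rho_i^k\int_{-m_0}^{m_0}v_i(m,0)\,dm\le C'\Big(\sum_i(\omega_i\rho_i^k)^{q^*}\Big)^{1/q^*}. \tag{10}$$

*Proof.* The second inequality is Hölder's. We prove the first in three steps.

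*A test function.* Let $\tilde p(m)=(p(m),1)$. The vectors $\tilde p,\tilde p',\dots,\tilde p^{(k)}$ are independent. Fix a nonzero smooth $\chi\ge0$ supported in $(-m_0,m_0)$. There is a smooth $\psi:\mathbb R\to\mathbb R^{d+1}$ with the same support such that
$$\psi\cdot\tilde p^{(j)}=0\quad(0\le j<k),\qquad \psi\cdot\tilde p^{(k)}=\chi .$$
Set $\psi_j=(-1)^{k-j}\psi^{(k-j)}/(k-j)!$. Repeated differentiation of these identities gives
$$\psi_0\cdot\tilde p=\chi/k!,\qquad \psi_j\cdot\tilde p=0\quad(1\le j\le k). \tag{11}$$
The function $w(m)=\mathbb E_{m,0}W$ is continuous, being a uniform limit of the polynomials $\mathbb E_{m,0}[W;K\le n]$. It never vanishes, by (1). Hence
$$\gamma:=\frac1{k!}\int\chi w\,dm\ne0.$$
Neither $\gamma$ nor $\psi$ depends on $L$.

*Short rollouts.* Let $f_\circ(m,z)=\mathbb E_{m,z}[V;K\le L]=\sum_jf_{\circ,j}(m)z^j$. A separated subset of $[L]$ has at most one element, so $Q_{m+z,z}$ is affine in $z$ on the first $L$ steps. Thus $f_\circ(m+z,z)$ has degree at most $r$ in $z$, and its coefficient of $z^k$ vanishes:
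$$\sum_{j=0}^k\frac{f_{\circ,j}^{(k-j)}(m)}{(k-j)!}=0.$$
Pairing with $\psi$ and integrating by parts yields
$$\sum_{j=0}^k\int\psi_j\cdot f_{\circ,j}\,dm=0. \tag{12}$$

*All rollouts.* Fix $m$. By (9),
$$\Big\|f_i(m,z)-\sum_{j\le k}f_{i,j}(m)z^j\Big\|\le C\big(v_i(m,0)+v_i(m,z)\big)\,\omega_i\rho_i^k|z|^k\min(1,\rho_i|z|).$$
For $\rho_i|z|\le1/2$, this follows by summing the terms of degree above $k$. Otherwise, bound $f_i$ and its first $k+1$ terms separately. Hölder's inequality and dominated convergence show that the sum over $i$ is $o(|z|^k)$. Therefore
$$\mathbb E_{m,z}V=\sum_{j=0}^kb_j(m)z^j+o(|z|^k),\qquad b_j=f_{\circ,j}+\sum_if_{i,j}.$$
By Lemma B.1, the left side is a multiple of $\tilde p(m)$ for all small $z$. The same then holds for every $b_j(m)$, and $b_0=w\tilde p$. Equations (11) and (12) give
$$\gamma=\sum_{j=0}^k\int\psi_j\cdot b_j\,dm=\sum_{j=0}^k\sum_i\int\psi_j\cdot f_{i,j}\,dm .$$
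Applying (9) proves (10). □

### C.2 Proof of Theorem 5.4

In (a) and (b), let $L$ be a power of two and use the events $E_n=\{n/2<K\le n\}$, for $n=2L,4L,\dots$. All sums over $n$ and $L$ are over powers of two.

**Part (a).** Suppose $\sup\mathbb EK^b<\infty$ for some $b>\kappa$. Then $\bar P(n)\le Cn^{-b}$. Choose $0<\eta<1/q^*$ with $b\eta>k/2$, and define $\tau$ by $1/q+\eta+1/\tau=1$. Since $f_{n,j}(m)=\mathbb E_{m,0}[V\Lambda_{n,j};E_n]$, Hölder's inequality and Lemmas B.1 and B.2 give (9) with
$$\omega_n=\bar P(n/2)^\eta,\qquad \rho_n=C_\tau(nL)^{1/4}.$$
The right side of (10) is then $\mathcal O(L^{k/2-b\eta})$. This tends to zero as $L\to\infty$, a contradiction.

**Part (b).** If $\mathbb EK^\beta=\infty$, every term of (6) is zero. Assume therefore that $\mathbb EK^\beta<\infty$. Since $E_n$ is independent of the data, (9) holds with
$$\omega_n=\mathbb P(E_n)^{1/q^*},\qquad \rho_n=C_{q^*}(nL)^{1/4}.$$
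The summability hypothesis holds because $kq^*/4=\kappa/2<\beta$.

Let $\bar v_n=\int_{-m_0}^{m_0}v_n(m,0)\,dm$. These numbers do not depend on $L$, and $\sum_n\bar v_n^q<\infty$ by Jensen's inequality. Put $\zeta=\beta/q^*-k/4>0$. By (10) and Hölder's inequality,
$$1\le CL^{k/2}\Big(\sum_{n>L}\bar v_n^q(L/n)^{\zeta q}\Big)^{1/q}\Big(\sum_{n>L}\mathbb P(E_n)(n/L)^\beta\Big)^{1/q^*}.$$
The last sum is at most $2^\beta\,\mathbb E[(K/L)^\beta;K>L]$. Since $kq/2=\kappa(q-1)$, we obtain
$$\Big(L^\kappa\,\mathbb E[(K/L)^\beta;K>L]\Big)^{1-q}\le C\sum_{n>L}\bar v_n^q(L/n)^{\zeta q}.$$
Summing over $L$ bounds the series (6) by $C\sum_n\bar v_n^q<\infty$.

For $\beta=\kappa$, the terms of (6) are $\mathbb E[K^\kappa;K>2^j]^{1-q}$. They would tend to infinity if $\mathbb EK^\kappa$ were finite.

**Part (c).** Take $K$ to be the last time appearing in $\mathcal I$, and suppose $\mathbb E|\mathcal I|^\kappa<\infty$. Partition $\{K>L\}$ according to the value $I$ of $\mathcal I$. The second bound in Lemma B.2 gives (9) with $\omega_I=\mathbb P(\mathcal I=I)^{1/q^*}$ and $\rho_I=C_{q^*}|I|^{1/2}$. Hence (10) implies
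$$1\le C\,\mathbb E\big[|\mathcal I|^\kappa;K>L\big]^{1/q^*}.$$
The right side tends to zero as $L\to\infty$, a contradiction. □

### C.3 Proofs of Corollary 5.5 and Corollary 5.6

For Corollary 5.5, sufficiency is Theorem 5.1. For necessity, let the tail have index $-\alpha$. If $\alpha<\kappa$, then (5) holds automatically. Otherwise choose $\beta\in(\kappa/2,\alpha)$. Karamata's theorem (Bingham et al., 1987) gives
$$\mathbb E[(K/t)^\beta;K>t]\sim\frac{\alpha}{\alpha-\beta}\,\mathbb P(K>t),$$
so (6) implies (5).

For Corollary 5.6, a Poisson variable has finite moments of all orders, so the first claim follows from Theorem 5.4(c). The PDA message is bounded by a polynomial in the batch size, and its weight is at least $\lambda^d$. It therefore meets every requirement of $q$-exactness other than the equality in (1). That equality must fail for some chain in $\mathcal N_\varepsilon$, and for this chain $\widehat p_N\to\mathbb EU/\mathbb EW\ne p$ almost surely. □
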